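\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\Sy}{\mathrm{S^+(p,n)}}
\newcommand{\Gr}{\mathrm{Gr(p,n)}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Rank-preserving geometric means of positive semi-definite matrices with distant ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank-preserving geometric mean of Bonnabel, Collard and Sepulchre averages $N$ positive semi-definite $n\times n$ matrices of rank $p$ whose ranges lie in a small ball of the Grassmann manifold. This paper studies how far apart the ranges may be. Let $q=\min(p,n-p)$ and $L=2+\log q$. The mean is shown to be well-defined and geometric as soon as the principal angles between any two ranges are at most $\pi/4+c(1/N+1/L^2)$, with $c>0$ an absolute constant. Up to the constant and a factor $(\log L)^2$ in the last term, no continuous rank-preserving geometric mean can do better. For $q\geq 2^{N-2}$, the critical angle for the existence of such a mean is exactly $\frac12\arccos(-\frac1{N-1})$.
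\end{abstract}

\section{Introduction}

Large covariance and kernel matrices are commonly stored through approximations of low rank, and averaging these approximations calls for a mean that keeps the rank fixed. The geometric means of Ando, Li and Mathias \cite{ALM} lose rank on the boundary of the positive cone. Bonnabel, Collard and Sepulchre \cite{BCS}, extending the two-matrix construction of \cite{BS}, therefore adapted the axioms to the set $\Sy$ of positive semi-definite matrices of rank $p$. They ask the following of a mean $A_1\circ\cdots\circ A_N\in\Sy$.
\begin{itemize}
\item[(P1)] It equals $(A_1\cdots A_N)^{1/N}$ for commuting matrices with a common range.
\item[(P2)] Multiplying each $A_i$ by $\alpha_i>0$ multiplies it by $(\alpha_1\cdots\alpha_N)^{1/N}$.
\item[(P3)] It does not depend on the order of the matrices.
\item[(P4)] It is monotone for the L\"owner order.
\item[(P5)] It passes to the limit along decreasing sequences that converge in $\Sy$.
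\item[(P6)] It commutes with the maps $A\mapsto\alpha OAO^T$, where $\alpha>0$ and $O\in\mathrm{O(n)}$.
\item[(P7)] It commutes with pseudo-inversion.
\end{itemize}
Their main result \cite[Proposition 5]{BCS} provides such a mean when the ranges lie in a geodesic ball of radius less than $\pi/(4\sqrt2)$ in the Grassmann manifold. The matrices are rotated to the Karcher mean of their ranges and averaged there. The outcome depends continuously on the data, as it must if noisy measurements are to be filtered. In this paper a \emph{geometric mean} is a continuous map with values in $\Sy$ that satisfies (P1--P7).

The ball is there to make the Karcher mean unique. Afsari's theorem \cite{Afsari} in fact allows any radius less than $\pi/4$, and two orthogonal lines show that this radius cannot be increased. Recent work on barycenters in metric spaces also assumes an enclosing ball \cite{BBS}. In high rank this is a severe restriction: it forces the quadratic mean of the $q=\min(p,n-p)$ largest principal angles between two ranges to be less than $\pi/(2\sqrt q)$. Balls for the largest principal angle, again of radius less than $\pi/4$, appear in Miglioli's study of circumcenters and fixed points \cite{Miglioli}. The Karcher mean is unique for almost all data \cite{AM}, but this does not make it continuous across the exceptional set. The quotient geometry of \cite{MA} leads to means that violate (P1).

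The present paper replaces the ball with a bound on the angles between the ranges themselves, and asks for the best bound that \emph{any} geometric mean can achieve. For $0\leq\delta\leq\pi/2$, let $\DD(\delta)$ be the set of $N$-tuples in $\Sy$ such that all principal angles between any two of the ranges are at most $\delta$. Let $\delta^*=\delta^*(N,p,n)$ be the supremum of those $\delta$ for which a geometric mean exists on $\DD(\delta)$, and put $L=2+\log q$. We prove that there are absolute constants $c,C>0$ such that, for all $N\geq2$ and $1\leq p<n$,
\begin{equation}\label{main}
c\Bigl(\frac1N+\frac1{L^2}\Bigr)\ \leq\ \delta^*-\frac\pi4\ \leq\ C\Bigl(\frac1N+\frac{(\log L)^2}{L^2}\Bigr),
\end{equation}
and that
\begin{equation}\label{exact}
\delta^*\ \geq\ \delta_N:=\frac12\arccos\Bigl(-\frac1{N-1}\Bigr),\qquad\text{with equality if } q\geq2^{N-2}.
\end{equation}
The lower bound in \eqref{main} is achieved by the mean of \cite{BCS} itself. It allows all $q$ angles to exceed $\pi/4$ at once, for any number of matrices, and it covers data that lie in no ball of radius $\pi/4$, even for the largest principal angle. The lower bound in \eqref{exact} is achieved by the chordal variant suggested in \cite[Section 6.1]{BCS}, which we show to be geometric on a domain containing both the original one and the new ones. For $N=2$, \eqref{exact} gives back the known condition that the angles be less than $\pi/2$. We have not been able to remove the factor $(\log L)^2$ from \eqref{main}, and the constant $c$ produced by the proof is very small.

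Topological obstructions to continuous symmetric means are classical \cite{Eckmann}. For lines, the angle $\delta_3=\pi/3$ is known to be critical in the related problems of the filling radius and of Vietoris--Rips thickenings \cite{Katz,AHP}. We do not know of an earlier estimate of the dependence on the rank. The sources of the tools are indicated where they are used.

Section 2 recalls the construction of \cite{BCS} and encodes subspaces by reflections. Section 3 contains the central estimate, a spectral gap for averages of reflections. Section 4 derives the lower bounds in \eqref{main} and \eqref{exact}, and Section 5 proves the upper bounds. Section 6 draws two consequences for filtering.

\subsection{Notation}
\begin{itemize}
\item $\mathrm{P_p}$ denotes the cone of positive definite $p\times p$ matrices, and $\Gr$ the manifold of $p$-planes in $\RR^n$.
\item For $V,W\in\Gr$, $\Theta(V,W)$ is the largest principal angle and $d(V,W)^2$ is the sum of the squared principal angles. A Karcher mean of $V_1,\dots,V_N$ is a global minimizer of $\sum_i d(\cdot,V_i)^2$.
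\item $P_V$ is the orthogonal projector onto $V$, and $J_V=2P_V-I$ is the \emph{reflection} in $V$. We write $J_i$ for $J_{V_i}$.
\item $X\bullet Y=\frac12(XY+YX)$. Scalars stand for multiples of the identity.
\item $\norm\cdot$ is the operator norm and $\norm\cdot_1$ the trace norm. Logarithms are natural.
\item \emph{Weights} $\lambda=(\lambda_1,\dots,\lambda_N)$ are nonnegative and sum to one.
\end{itemize}

\section{A geometric viewpoint: means of ranges}

\subsection{From a mean of subspaces to a mean of matrices}

Let $\mathcal U\subset\Gr^N$ be invariant under permutations and under $\mathrm{O(n)}$. A \emph{range mean} on $\mathcal U$ is a continuous map $(V_1,\dots,V_N)\mapsto W\in\Gr$ that is symmetric, commutes with $\mathrm{O(n)}$, sends $(V,\dots,V)$ to $V$, and satisfies $\Theta(W,V_i)<\pi/2$ for all $i$.

Let $M$ be the Ando--Li--Mathias mean or the least squares mean on $\mathrm{P_p}$. Both are continuous, invariant under congruence, and satisfy (P1--P7) in full rank \cite{ALM,LL}. Suppose $A_i$ has range $V_i$, and let $R_i$ be the partial isometry from $V_i$ onto $W$ in the polar decomposition of $P_WP_{V_i}$. With the columns of $U$ an orthonormal basis of $W$, put
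\begin{equation}\label{mean}
A_1\circ\cdots\circ A_N=U\,M\bigl(U^TR_1A_1R_1^TU,\dots,U^TR_NA_NR_N^TU\bigr)\,U^T.
\end{equation}
When $W$ is the Karcher mean, this is the mean of \cite{BCS}. The argument given there applies to every range mean.

\begin{prop}\label{lift}
For any range mean on $\mathcal U$, formula \eqref{mean} defines a geometric mean on the tuples whose ranges belong to $\mathcal U$.
\end{prop}

\begin{proof}
By congruence invariance the choice of $U$ is immaterial. For fixed ranges, $A\mapsto U^TR_iAR_i^TU$ is a linear order isomorphism from the positive semi-definite matrices with range $V_i$ onto $\mathrm{P_p}$, and it turns pseudo-inverses into inverses. Scaling and pseudo-inversion keep the range, and comparable matrices of equal rank have equal ranges. Hence (P2), (P4), (P5) and (P7) pass from $M$ to \eqref{mean}. If all ranges coincide then $R_i=P_W$, which gives (P1). The symmetries of the range mean and of $M$ give (P3) and (P6). Finally, $P_WP_{V_i}$ has constant rank $p$, so $R_i$ is continuous in the data, and $U$ can locally be chosen continuous.
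\end{proof}

\subsection{Subspaces as reflections}

Let $V,W\in\Gr$. The principal vectors split $\RR^n$ orthogonally into a subspace on which $J_V=J_W$, and one invariant plane for each nonzero principal angle $\theta$. On that plane $J_V\bullet J_W=\cos2\theta$. Consequently $J_V\bullet J_W$ commutes with $J_V$ and $J_W$, and
\begin{equation}\label{dict}
\Theta(V,W)\leq\delta\iff J_V\bullet J_W\geq\cos2\delta,\qquad
d(V,W)^2=\tfrac18\Tr\arccos^2(J_V\bullet J_W).
\end{equation}
We shall also use the following remark: if all convex combinations of $J_1,\dots,J_N$ are invertible, then by connectedness each of them has exactly $p$ positive eigenvalues.

\section{An analytic viewpoint: averages of reflections}

\begin{prop}\label{gap}
There is an absolute constant $c_0\in(0,1]$ with the following property. Define $\gamma\in(0,\frac12]$ by
\begin{equation}\label{gamma}
\gamma^2=\max\Bigl(\frac1{2N},\frac{c_0}{L^2}\Bigr).
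\end{equation}
If $V_1,\dots,V_N\in\Gr$ satisfy $J_i\bullet J_j\geq-\gamma^2$ for all $i,j$, then every convex combination $S=\sum\lambda_iJ_i$ satisfies $S^2\geq\gamma^2$.
\end{prop}

Two lemmas are needed. The first shows that the reflections almost anticommute on the vectors where $S$ is small, and that this persists along long products. The second shows that this requires an exponentially large dimension. Dimension bounds for almost anticommuting matrices are familiar in quantum information theory; see Ostrev and Vidick \cite{OV}, where the approximate relations come from a nearly optimal strategy in a game. Here we have only a one-sided inequality and one small eigenvalue. The last step of Lemma \ref{entropy} adapts Nayak's entropy argument for random access codes \cite{Nayak}, whose use for bounding dimensions appears in \cite{WCD}.

\subsection{Approximate anticommutation}

In both lemmas the $J_i$ are reflections of $\RR^r$ with $J_i\bullet J_j\geq-\eta^2$ for some $\eta>0$, and $S=\sum\lambda_iJ_i$. Let $X,Y,X_1,X_2,\dots$ be independent random matrices, each equal to $J_i$ with probability $\lambda_i$. Set
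\[
\Phi(Z)=\textstyle\sum_i\lambda_iJ_iZJ_i,\qquad D=\eta^2(\eta^2+S^2)^{-1}.
\]
The map $\Phi$ preserves positivity, the identity and the trace, and is self-adjoint for the trace pairing. The inequality $(\EE Z)^*(\EE Z)\leq\EE Z^*Z$, valid for any random matrix, gives $\Phi^k(Z)^*\Phi^k(Z)\leq\Phi^k(Z^*Z)$. A \emph{state} is a real positive semi-definite matrix $\rho$ of trace one, and we put $e(\rho)=\Tr\rho(1-D)$. For a random matrix $Z$, let $\norm Z_2=(\EE\Tr Z^*Z)^{1/2}$.

\begin{lem}\label{anti}
We have $\norm{\Phi(D)-D}\leq6\eta$. Moreover, if $\rho$ is a state, $k\geq0$ and $w=X_k\cdots X_1$, then
\begin{equation}\label{word}
\norm{(Yw-(-1)^kwY)\rho^{1/2}}_2^2\leq20k\eta+4\sqrt{e(\rho)+6k\eta}.
\end{equation}
\end{lem}

\begin{proof}
Let $B=\eta(\eta+\ii S)^{-1}$. Then $B^*$ is the complex conjugate $\bar B$, and $B^*B=\frac12(B+B^*)=D$. Consider the random Hermitian matrix $E=\eta^{-1}B^*(S\bullet X)B$. Multiplying the identity $(\eta-\ii S)X-X(\eta+\ii S)=-2\ii\,S\bullet X$ by $B^*$ on the left and $B$ on the right gives
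\begin{equation}\label{res}
XB-B^*X=-2\ii E.
\end{equation}
Multiplying \eqref{res} by $X$ on both sides and comparing with its complex conjugate, we find $XEX=\bar E$.

Since $S\bullet X\geq-\eta^2$, we have $E\geq-\eta$ and thus $|E|\leq E+2\eta$. Also $\EE E=\eta^{-1}S^2D\leq\eta$. Therefore $\EE|E|\leq3\eta$ and $\EE X|E|X=\EE|\bar E|\leq3\eta$. For unit vectors $a,b$, the Cauchy--Schwarz inequality yields
\[
|\EE\,a^*XEb|\leq(\EE\,a^*X|E|Xa)^{1/2}(\EE\,b^*|E|b)^{1/2}\leq3\eta.
\]
By \eqref{res}, $B-\Phi(B^*)=-2\ii\,\EE XE$. Hence $\norm{B-\Phi(B^*)}=\norm{B^*-\Phi(B)}\leq6\eta$, and the first assertion follows.

For a matrix $Z$ depending on $Y$, let $\nu(Z)=\norm{\EE Z^*Z}^{1/2}$. This is a seminorm, $\Phi$ does not increase it, and $\norm{Z\rho^{1/2}}_2\leq\nu(Z)$. With $K=X\bullet Y$ we have $XY=2K-YX$, so that
\[
\Phi(YB)+YB^*=Y\bigl(B^*-\Phi(B)\bigr)+2\,\EE[KBX\mid Y].
\]
As $-\eta^2\leq K$ and $\norm K\leq1$, we have $K^2\leq|K|\leq K+2\eta^2$. Averaging first over $Y$,
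\[
\EE\,XB^*K^2BX\leq\EE\,XB^*(S\bullet X+2\eta^2)BX\leq\eta\,\EE\bar E+2\eta^2\leq3\eta^2.
\]
Thus $\nu(\Phi(YB)+YB^*)\leq(6+2\sqrt3)\eta\leq10\eta$. Averaging with the complex conjugate gives $\nu(\Phi(YD)+YD)\leq10\eta$, and by telescoping
\[
\nu\bigl(\Phi^k(YD)-(-1)^kYD\bigr)\leq10k\eta.
\]
On the other hand, for every $j\geq0$,
\[
\norm{\Phi^j(Y(1-D))\rho^{1/2}}_2^2\leq\Tr\rho\,\Phi^j\bigl((1-D)^2\bigr)\leq\Tr\rho\,\Phi^j(1-D)\leq e(\rho)+6j\eta.
\]
Using this for $j=0$ and $j=k$, we obtain
\[
\norm{(Y-(-1)^k\Phi^k(Y))\rho^{1/2}}_2\leq10k\eta+2\sqrt{e(\rho)+6k\eta}.
\]
Since $\EE[w^TYw\mid Y]=\Phi^k(Y)$, the left side of \eqref{word} equals
\[
2\,\EE\Tr\bigl[\rho^{1/2}Y\,(Y-(-1)^k\Phi^k(Y))\rho^{1/2}\bigr],
\]
and \eqref{word} follows by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{An entropy bound}

The entropy $H(\rho)=-\Tr\rho\log\rho$ of a state on $\RR^r$ lies in $[0,\log r]$. The relative entropy $\Tr\sigma(\log\sigma-\log\tau)$ of two states is at least $\Tr(\sigma^{1/2}-\tau^{1/2})^2$, and by Pinsker's inequality it is at least $\frac12\norm{\sigma-\tau}_1^2$; see \cite{CL} for both facts. If $\sigma$ is a random state with mean $\tau$, taking expectations gives
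\begin{equation}\label{holevo}
H(\tau)-\EE H(\sigma)\geq\norm{\sigma^{1/2}-\tau^{1/2}}_2^2,\qquad
H(\tau)-\EE H(\sigma)\geq\tfrac12\EE\norm{\sigma-\tau}_1^2.
\end{equation}

\begin{lem}\label{entropy}
Let $\beta=10^{-5}$, let $m\geq16\log r$ be a positive even integer, and suppose $\eta=\beta/m$. Then $|Sv|^2>\beta\eta^2$ for every unit vector $v\in\RR^r$.
\end{lem}

\begin{proof}
Suppose $|Sv|^2\leq\beta\eta^2$. We first find a state that nearly commutes with $Y$. Let $\rho_0=vv^T$ and $\rho_{j+1}=\frac12(\rho_j+\Phi(\rho_j))$. Since $1-D\leq S^2/\eta^2$, we have $e(\rho_0)\leq\beta$. By Lemma \ref{anti}, applying $\Phi$ increases $e$ by at most $6\eta$, so $e(\rho_j)\leq4\beta$ for $j\leq m$. For some $j<m$,
\[
H(\rho_{j+1})-H(\rho_j)\leq(\log r)/m\leq1/16.
\]
Put $\rho=\rho_j$, $\xi=\rho^{1/2}$ and $\zeta=\rho_{j+1}^{1/2}$. Apply the first inequality of \eqref{holevo} to the state equal to $\rho$ or to $Y\rho Y$ according to a fair coin. This gives
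$\frac1{16}\geq\frac12\norm{\xi-\zeta}_2^2+\frac12\norm{Y\xi Y-\zeta}_2^2\geq\frac14\norm{\xi-Y\xi Y}_2^2$, that is,
\begin{equation}\label{comm}
\norm{Y\xi-\xi Y}_2\leq1/2.
\end{equation}
Moreover, for the state $\Phi^a(\rho)$ and $a+k\leq m$, the right side of \eqref{word} is at most $20\beta+4\sqrt{10\beta}<1/16$.

Now let $w=X_m\cdots X_1$ and $\psi=w\xi$. As $m$ is even, \eqref{word} and \eqref{comm} give
\begin{equation}\label{plus}
\norm{Y\psi-\psi Y}_2\leq1.
\end{equation}
The sign is reversed if $Y$ is replaced with one of the factors of $w$. Indeed, write $w=w''X_aw'$, where $w'$ has $a-1$ factors. Apply \eqref{word}, with $X_a$ in the role of $Y$, to $w''$ and the state $\Phi^{a-1}(\rho)=\EE\,w'\rho w'^T$, and then to $w'$ and the state $\rho$. Multiplying on the left by $X_a$ and by $w''X_a$ respectively, we get
\[
\norm{X_aw\xi-(-1)^aw''w'\xi}_2\leq\tfrac14,\qquad
\norm{wX_a\xi+(-1)^aw''w'\xi}_2\leq\tfrac14.
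\]
Together with \eqref{comm}, this gives
\begin{equation}\label{minus}
\norm{X_a\psi+\psi X_a}_2\leq1\qquad(1\leq a\leq m).
\end{equation}

View $\psi$ as a unit vector in the $r^2$-dimensional Euclidean space of matrices. On this space, $\mathcal O_Y:Z\mapsto YZY$ is symmetric and orthogonal. Inequalities \eqref{plus} and \eqref{minus} say that
\[
\EE\langle\psi,\mathcal O_Y\psi\rangle\geq\tfrac12,\qquad\EE\langle\psi,\mathcal O_{X_a}\psi\rangle\leq-\tfrac12.
\]
Let $\sigma_a$ be the conditional expectation, given $X_1,\dots,X_a$, of the projector onto $\psi$. Since $X_a$ is independent of $\sigma_{a-1}$,
\[
\EE\norm{\sigma_{a-1}-\sigma_a}_1\geq\EE\Tr\mathcal O_{X_a}(\sigma_{a-1}-\sigma_a)
=\EE\langle\psi,\mathcal O_Y\psi\rangle-\EE\langle\psi,\mathcal O_{X_a}\psi\rangle\geq1.
\]
The second inequality of \eqref{holevo}, applied conditionally on $X_1,\dots,X_{a-1}$, now gives $\EE H(\sigma_{a-1})-\EE H(\sigma_a)\geq\frac12$. Summing over $a$, we reach the contradiction $m/2\leq H(\sigma_0)\leq2\log r\leq m/8$.
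\end{proof}

\begin{proof}[Proof of Proposition \ref{gap}]
If $\gamma^2=1/(2N)$, then
\[
S^2=\sum_{i,j}\lambda_i\lambda_j\,J_i\bullet J_j\geq\sum_i\lambda_i^2-\gamma^2\geq\gamma^2.
\]
In the other case we remove the dependence on $n$ by Maurey's sampling argument. Replacing every $J_i$ with $-J_i$ if necessary, assume $p=q$. Let $m$ be the least positive even integer with $m\geq16\log(2\beta^{-3}m^2q)$. Then $m\leq C_0L$ for an absolute constant $C_0\geq1$, and we take $c_0=\beta^3/(2C_0^2)$. Put $\eta=\beta/m$ and $N'=2\beta^{-3}m^2$, so that
\[
\gamma^2=c_0/L^2\leq1/N'=\beta\eta^2/2.
\]
In particular $J_i\bullet J_j\geq-\eta^2$. Suppose $|Sv|^2<\gamma^2$ for a unit vector $v$. The average $S'$ of $X_1,\dots,X_{N'}$ satisfies $\EE|S'v|^2\leq|Sv|^2+1/N'\leq\beta\eta^2$. So for some outcome, $S'$ has an eigenvalue whose square is at most $\beta\eta^2<1$. The sum $F$ of the $N'$ sampled subspaces is invariant under the sampled reflections, and $S'=-1$ on $F^\perp$. The small eigenvalue therefore occurs on $F$. Since $r=\dim F\leq N'q$, this contradicts Lemma \ref{entropy}, applied to the restrictions to $F$.
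\end{proof}

\section{Means of $N$ matrices with distant ranges}

In this section $\gamma$ is given by \eqref{gamma}.

\subsection{The mean based on the Karcher mean of the ranges}

The next proposition contains the lower bound in \eqref{main}.

\begin{prop}\label{karcher}
Suppose $\Theta(V_i,V_j)\leq\pi/4+\gamma^2/128$ for all $i,j$. Then, for all weights $\lambda$, the function $f_\lambda=\sum_i\lambda_id(\cdot,V_i)^2$ has a unique minimizer $W$ on $\Gr$, and $J_W\bullet J_i\geq-\gamma/16$ for all $i$. Consequently the mean of \cite{BCS} is well-defined, continuous, and satisfies (P1--P7) on $\DD(\pi/4+\gamma^2/128)$.
\end{prop}

We follow the minimizer as the weights vary. A first lemma certifies uniqueness by convexity in the space of symmetric matrices, in the spirit of the certificates used for chordal rotation averaging \cite{Shonan}. A second lemma shows that the spectral gap keeps the certificate from degenerating.

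By \eqref{dict}, the hypothesis gives $J_i\bullet J_j\geq-\epsilon$ with $\epsilon=\gamma^2/64$, and
\[
f_\lambda(V)=\tfrac14\textstyle\sum_i\lambda_i\Tr h(J_V\bullet J_i),\qquad h(x)=\tfrac12\arccos^2x.
\]
The function $\omega=-h'$ is given by $\omega(\cos\theta)=\theta/\sin\theta$. It is continuous, positive and decreasing on $(-1,1]$, so $h$ is convex on $[-1,1]$. For $W\in\Gr$ with $\Theta(W,V_i)<\pi/2$ for all $i$, put
\[
J=J_W,\quad K_i=J\bullet J_i,\quad\omega_i=\omega(K_i),\quad
G=\sum_i\lambda_i\omega_iJ_i,\quad T=\sum_i\lambda_i\omega_iK_i.
\]
The matrices $K_i$ and $\omega_i$ commute with $J$ and $J_i$. Hence $G$ and $T$ are symmetric, and $T$ commutes with $J$.

\begin{lem}\label{cert}
If such a $W$ is a critical point of $f_\lambda$, then $G=TJ$, and
\[
f_\lambda(V)-f_\lambda(W)\geq\tfrac18\Tr T(J_V-J)^2\qquad\text{for all }V\in\Gr.
\]
\end{lem}

\begin{proof}
For skew-symmetric $\Omega$, the derivative of $f_\lambda$ along $e^{t\Omega}W$ at $t=0$ is $-\frac14\Tr G[\Omega,J]=-\frac14\Tr\Omega[J,G]$. As $[J,G]$ is skew-symmetric, it must vanish. Thus $GJ=G\bullet J=T$. For symmetric $Z$ with $\norm Z\leq1$, convexity of $h$ gives Klein's inequality $\Tr h(Z)\geq\Tr h(K_i)+\Tr h'(K_i)(Z-K_i)$. Taking $Z=J_V\bullet J_i$ and summing,
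\[
4\bigl(f_\lambda(V)-f_\lambda(W)\bigr)\geq\Tr G(J-J_V)=\Tr T(1-J\bullet J_V)=\tfrac12\Tr T(J_V-J)^2.\qedhere
\]
\end{proof}

\begin{lem}\label{boot}
Let $W$ be a critical point of $f_\lambda$ with $T\geq0$ and $K_i\geq-\gamma/8$ for all $i$. Then
\begin{equation}\label{good}
T\geq\gamma/2\qquad\text{and}\qquad K_i\geq-\gamma/16\quad\text{for all }i.
\end{equation}
\end{lem}

\begin{proof}
Note that $\omega_i\leq\omega(-1/8)<2$. The function $(1+x)\omega(x)$, which equals $\theta\cot(\theta/2)$ at $x=\cos\theta$, is increasing in $x$, whereas $\omega$ is decreasing. Both equal $\pi/2$ at $x=0$. So $\pi/2$ lies between them, and $|\frac\pi2-\omega(x)|\leq|x|\omega(x)$. It follows that
\[
\pm(\tfrac\pi2-\omega_i)J_i\leq\omega_i|K_i|\leq\omega_iK_i+\gamma/2.
\]
With $S=\sum\lambda_iJ_i$ and $G=TJ$, summation gives
\begin{equation}\label{ST}
\pm\tfrac\pi2S\leq T(1\pm J)+\gamma/2.
\end{equation}
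Let $t\geq0$ be the least eigenvalue of $T$, and choose an eigenvector $v$ for it in $W$ or in $W^\perp$. If $v\in W$, then $T(1+J)\leq2t$ on $W^\perp\oplus\RR v$, a space of dimension $n-p+1$. By Proposition \ref{gap}, $S\geq\gamma$ on a space of dimension $p$. These two spaces share a unit vector, so \eqref{ST} gives $\frac\pi2\gamma\leq2t+\gamma/2$, whence $t\geq\gamma/2$. If $v\in W^\perp$, use $W\oplus\RR v$ and the other sign in \eqref{ST}.

For the second bound, fix $j$ and suppose that the least eigenvalue of $K_j$ is $-\kappa<0$, with unit eigenvector $v$. For each $i$ and $0\leq s\leq1$, let $Z_s=(1-s)J+sJ_i$. Then $Z_s^2=(1-s)^2+s^2+2s(1-s)K_i$ is positive definite, and
\[
\int_0^1Z_s^{-2}\,ds=\omega_i,\qquad\int_0^1\bigl(1-(1-s)Z_s^{-2}\bigr)\frac{ds}s=\omega_iK_i.
\]
On the eigenspace $K_i=\cos\theta$, these formulas follow from the imaginary and real parts of $\int_0^1\bigl((1-s+se^{-\ii\theta})^{-1}-1\bigr)\frac{ds}s=\ii\theta$ when $0<\theta<\pi$, and they are clear when $\theta=0$. Writing $Z_s^{-1}=Z_s^{-2}Z_s$, we deduce
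\[
\int_0^1(Z_s^{-1}-J)\frac{ds}s=\omega_iJ_i-\omega_iK_iJ.
\]
Now $J_j\bullet Z_s^{-1}=Z_s^{-1}(J_j\bullet Z_s)Z_s^{-1}\geq-\bigl((1-s)\kappa+s\epsilon\bigr)Z_s^{-2}$, so
\[
v^T\bigl(J_j\bullet(Z_s^{-1}-J)\bigr)v\geq\kappa\,v^T\bigl(1-(1-s)Z_s^{-2}\bigr)v-s\epsilon\,v^TZ_s^{-2}v.
\]
Integrate against $ds/s$ and sum over $i$ with weights $\lambda_i$. The left side becomes $v^T(J_j\bullet(G-TJ))v=0$. Hence $0\geq\kappa\,v^TTv-2\epsilon$, and $\kappa\leq4\epsilon/\gamma=\gamma/16$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{karcher}]
Let $\mathcal A$ be the set of weights for which some global minimizer of $f_\lambda$ satisfies \eqref{good}. It contains $(1,0,\dots,0)$, for which $W=V_1$ and $T=1$. It is closed because $\Gr$ is compact. If $\lambda\in\mathcal A$, the minimizer $W$ is unique by Lemma \ref{cert}. By compactness again, every global minimizer for nearby weights is close to $W$, and so satisfies the assumptions of Lemma \ref{boot}. Thus $\mathcal A$ is also open in the simplex of weights, and equals it.

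For equal weights the unique minimizer is continuous in the $V_i$, symmetric, and commutes with $\mathrm{O(n)}$. By \eqref{good} it is a range mean, and Proposition \ref{lift} applies.
\end{proof}

\subsection{The mean based on the chordal mean of the ranges}

The chordal mean \cite{SS} is the dominant $p$-dimensional eigenspace of $\sum P_{V_i}$, or equivalently of $S=\frac1N\sum J_i$. Case (a) below is the lower bound in \eqref{exact}, and case (b) contains the hypothesis of \cite{BCS}.

\begin{prop}\label{chordal}
With $W$ the chordal mean, \eqref{mean} is a geometric mean on the set of tuples whose ranges satisfy at least one of the following conditions:
\begin{itemize}
\item[(a)] $\Theta(V_i,V_j)<\delta_N$ for all $i,j$;
\item[(b)] there is $V_0\in\Gr$ with $\Theta(V_0,V_i)<\pi/4$ for all $i$;
\item[(c)] $\Theta(V_i,V_j)\leq\pi/4+\gamma^2/2$ for all $i,j$.
\end{itemize}
\end{prop}

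\begin{proof}
We show that all convex combinations of the $J_i$ are invertible, so that $W$ is the positive spectral subspace of $S$ and depends continuously on the data, and that $V_i\cap W^\perp=0$. Then $W$ is a range mean, and Proposition \ref{lift} applies.

In cases (a) and (b) there is a symmetric $Y$ with $Y\bullet J_i>0$ for all $i$: by \eqref{dict}, take $Y=S$ and $Y=J_{V_0}$ respectively. Every convex combination $Z$ of the $J_i$ has $Y\bullet Z>0$, and therefore has no kernel. The quadratic form of $Y$ is positive definite on $V_i$. Let $v$ be an eigenvector, with eigenvalue $y$, of the compression of $Y$ to $W^\perp$. Since $Sv\in W^\perp$, we have $0<v^T(Y\bullet S)v=y\,v^TSv$, so $y<0$. Thus $Y$ is negative definite on $W^\perp$, and $V_i\cap W^\perp=0$.

In case (c), Proposition \ref{gap} gives invertibility and $S\leq-\gamma$ on $W^\perp$. For a unit vector $v\in V_i$ we have $v^TSv=v^T(S\bullet J_i)v\geq-\gamma^2>-\gamma$, so $v\notin W^\perp$.
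\end{proof}

\subsection{Ranges that lie in no ball of radius $\pi/4$}

Proposition \ref{karcher} cannot be deduced from a uniqueness theorem for balls of radius $\pi/4$, whether for $d$ or for $\Theta$. To see this, let $p$ be a large power of two, $n=N=2p$ and $s=p^{-1/2}$. Let $\mathcal B_+$ be the canonical basis of $\RR^p$, and $\mathcal B_-$ the orthonormal basis given by a Hadamard matrix. Distinct vectors $x,y$ of $\mathcal B_+\cup\mathcal B_-$ satisfy $|x^Ty|\leq s$. Put
\[
Q_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
Q_\pm=\begin{pmatrix}-s&\pm\sqrt{1-s^2}\\\pm\sqrt{1-s^2}&s\end{pmatrix},\qquad J_0=Q_0\otimes I_p.
\]
For $x\in\mathcal B_\pm$, let $\Pi_x=I_2\otimes xx^T$ and $\Delta_x=(Q_\pm-Q_0)\otimes xx^T$. Then $J_x=J_0+\Delta_x$ is the reflection in a $p$-plane. Since $J_0\bullet\Delta_x=-(1+s)\Pi_x$ and $\norm{\Delta_x\Delta_y}\leq4s$ for $x\neq y$,
\[
J_x\bullet J_y\geq1-(1+s)^2-4s\geq-7p^{-1/2}.
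\]
For large $p$ the hypothesis of Proposition \ref{karcher} therefore holds.

Suppose that a reflection $Y$ satisfies $Y\bullet J_x\geq0$ for all $x$. The sums
\[
\sum_x\Tr\Pi_x(Y\bullet J_x)=-2s\Tr YJ_0,\qquad
\sum_x\Tr(1-\Pi_x)(Y\bullet J_x)=(2p-2)\Tr YJ_0
\]
have nonnegative terms, so all terms vanish and $Y\bullet J_x=0$ for all $x$. Then $Y$ anticommutes with $J_0$, a multiple of $\sum J_x$, and commutes with $J_0\bullet J_x=1-(1+s)\Pi_x$. On the range of $\Pi_x$ it is a symmetric $2\times2$ matrix anticommuting with $Q_0$ and $Q_\pm$, hence zero. This is impossible for a reflection. So no $p$-plane is within angle $\pi/4$ of all the ranges.

\section{Optimality of the angle conditions}

\begin{prop}\label{no}
No continuous map $\DD(\delta)\to\Sy$ satisfies (P1), (P3) and (P6) in either of the following cases:
\begin{itemize}
\item[(a)] $q\geq2^{N-2}$ and $\delta=\delta_N$;
\item[(b)] $N>\ell^2$, $q>(2\ell)^{66\ell}$ and $\cos2\delta=-5/\ell^2$, for some integer $\ell\geq3$.
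\end{itemize}
\end{prop}

Case (a) completes the proof of \eqref{exact}. Case (b) gives the upper bound in \eqref{main}. Indeed, let $\ell$ be the integer part of $\frac1{100}\min(\sqrt N,L/\log L)$. If $\ell\geq3$, then $\ell^2<N$ and $66\ell\log(2\ell)\leq0.66L<L-2=\log q$, so that $\delta^*-\pi/4\leq\frac12\arcsin(5/\ell^2)\leq4/\ell^2$. If $\ell<3$, the bound holds for large $C$ because $\delta^*\leq\pi/2$.

The proof uses a path of symmetric configurations along which the range of the mean cannot vary continuously. In case (a) the subspaces come from the classical Clifford construction of spheres in Grassmann manifolds \cite{Wolf}. To reach $\cos2\delta\approx-\ell^{-2}$, that construction needs a dimension exponential in $\ell^2$. In case (b) we let its coefficients vary with the degree, which allows all but the first $O(\ell)$ degrees to be discarded.

\subsection{A family of reflections of the exterior algebra}

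Let $\Lambda=\bigoplus_j\Lambda^j(\RR^r)$, with its usual inner product and action of $\mathrm{O(r)}$. Let $\mathbf 1\in\Lambda^0$ be its unit, and let $\Sigma$ act by $(-1)^j$ in degree $j$. For a unit vector $u\in\RR^r$ we have the orthogonal decomposition $\Lambda=\Lambda(u^\perp)\oplus u\wedge\Lambda(u^\perp)$. Given angles $\varphi_0,\varphi_1,\dots$, define a reflection $J_u$ of $\Lambda$ by
\[
\begin{aligned}
J_u\,\alpha&=(-1)^j\sin\varphi_j\;\alpha+\cos\varphi_j\;u\wedge\alpha,\\
J_u(u\wedge\alpha)&=\cos\varphi_j\;\alpha-(-1)^j\sin\varphi_j\;u\wedge\alpha,
\end{aligned}
\qquad\alpha\in\Lambda^j(u^\perp).
\]
Then $gJ_ug^{-1}=J_{gu}$ for $g\in\mathrm{O(r)}$. If all $\varphi_j$ equal $t$, then $J_u=\sin t\,\Sigma+\cos t\,c_u$, where $c_u$ is the sum of exterior multiplication and contraction by $u$. The Clifford relations $c_u\bullet c_{u'}=u^Tu'$ and $\Sigma\bullet c_u=0$ give in that case
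\begin{equation}\label{cliff}
J_u\bullet J_{u'}=\sin^2t+(u^Tu')\cos^2t.
\end{equation}

\begin{lem}\label{front}
Let $\ell\geq3$ be an integer, let $|t|\leq\pi/2$, and define
\begin{equation}\label{rec}
\varphi_0=t,\qquad\varphi_{j+1}=\min\bigl\{\tfrac\pi2,\ \varphi_j+\tfrac12(\sin^2\varphi_j+\ell^{-2})\bigr\}.
\end{equation}
Then $\varphi_{33\ell}=\pi/2$, and $J_u\bullet J_{u'}\geq-5\ell^{-2}$ whenever $|u^Tu'|\leq\ell^{-2}$.
\end{lem}

\begin{proof}
We count the terms that are less than $\pi/2$. The increments between them are at least $\frac12\ell^{-2}$, so at most $4\ell+1\leq5\ell$ of them lie in $[-1/\ell,1/\ell]$. Let $b=2^i/\ell<\pi/2$ with $i\geq0$. On each of $[b,2b]$ and $[-2b,-b]$ the increments are at least $\frac12(2b/\pi)^2\geq b^2/5$, so each contains at most $5/b+1\leq7/b$ of these terms. The total is at most $5\ell+28\ell$, which proves the first assertion.

Suppose next that $u\perp u'$. Let $\alpha$ run through a homogeneous orthonormal basis of $\Lambda(\{u,u'\}^\perp)$. Then $\Lambda$ is the orthogonal sum of the spaces spanned by $\alpha$, $u\wedge\alpha$, $u'\wedge\alpha$ and $u\wedge u'\wedge\alpha$. Such a space is invariant under $J_u$ and $J_{u'}$, whose restrictions involve only $\varphi_j$ and $\varphi_{j+1}$, with $j=\deg\alpha$. Replacing $\varphi_{j+1}$ with $\varphi_j$ changes each restriction by at most $|\varphi_{j+1}-\varphi_j|$ in norm. By \eqref{cliff} and \eqref{rec}, on this space
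\[
J_u\bullet J_{u'}\geq\sin^2\varphi_j-2|\varphi_{j+1}-\varphi_j|\geq-\ell^{-2}.
\]
In general $u'=gu''$, where $u''\perp u$ and $g$ is a plane rotation by an angle $\theta\leq\arcsin\ell^{-2}\leq\frac\pi2\ell^{-2}$. The eigenvalues of $g$ on $\Lambda$ are $1$ and $e^{\pm\ii\theta}$. Hence $\norm{J_{u'}-J_{u''}}\leq2\theta$, and $J_u\bullet J_{u'}\geq-(1+\pi)\ell^{-2}$.
\end{proof}

\subsection{The obstruction}

\begin{proof}[Proof of Proposition \ref{no}]
We first choose unit vectors $u_1,\dots,u_N\in\RR^r$, angles depending continuously on $t\in[-\pi/2,\pi/2]$, and a subspace $\HH\subset\Lambda$ invariant under all $J_{u_i}$. All simplices below are regular and centered at the origin.

In case (a), let $r=N-1$ and let the $u_i$ be the vertices of a simplex. Take $\varphi_j=t$ for all $j$, and $\HH=\Lambda$. The even and odd parts of $\HH$ have dimension $2^{N-2}\leq q$.

In case (b), let $N_0=\ell^2+1$ and write $N=aN_0+N_1$ with $a\geq0$ and $N_0\leq N_1<2N_0$. List the vertices of a simplex with $N_1$ vertices once each. If $a>0$, list also the vertices of a simplex with $N_0$ vertices in an orthogonal space, $a$ times each. Let $\RR^r$ be the span of these vectors, so $r\leq3\ell^2$. Any two of them are equal or satisfy $|u_i^Tu_j|\leq\ell^{-2}$. Take the angles \eqref{rec} and $\HH=\bigoplus_{j\leq33\ell}\Lambda^j$. This space is invariant because $\cos\varphi_{33\ell}=0$, and $\dim\HH\leq(r+1)^{33\ell}\leq(2\ell)^{66\ell}<q$.

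In both cases let $\Gamma\subset\mathrm{O(r)}$ be the finite group generated by the hyperplane reflections exchanging two vertices of the same simplex. It permutes the list $u_1,\dots,u_N$. An element of $\Lambda$ fixed by a hyperplane reflection is annihilated by contraction with the normal vector. These normal vectors span $\RR^r$, so the only $\Gamma$-invariant elements of $\HH$ are the multiples of $\mathbf 1$.

Identify $\RR^n$ with an orthogonal sum $\HH\oplus F_+\oplus F_-$, where
\[
\dim F_+=p-\dim\HH^{\rm even},\qquad\dim F_-=n-p-\dim\HH^{\rm odd},
\]
and let $\Gamma$ act trivially on $F_\pm$. In case (b), $F_-\neq0$. Let $V_i(t)$ be the subspace whose reflection is $J_{u_i}$ on $\HH$ and $\pm1$ on $F_\pm$. It depends continuously on $t$, and $V_i(\pi/2)=\HH^{\rm even}\oplus F_+$, so it has dimension $p$. By \eqref{cliff} or Lemma \ref{front}, the projectors onto the $V_i(t)$ form a tuple of $\DD(\delta)$ for every $t$.

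Suppose a map as in the statement exists, and let $W(t)$ be the range of its value on this tuple. The projector $P_{W(t)}$ is continuous in $t$. By (P3) and (P6), it commutes with every orthogonal matrix that permutes the list of the $V_i(t)$. This applies to the elements of $\Gamma$ and to the changes of sign on $\HH$ and on $F_-$. So $P_{W(t)}$ commutes with $P_{F_-}$ and, by averaging over $\Gamma$, with $P_{\RR\mathbf 1}$. The traces of $P_{W(t)}P_{\RR\mathbf 1}$ and $P_{W(t)}P_{F_-}$ are therefore integers, and do not depend on $t$. Since $W(\pi/2)=\HH^{\rm even}\oplus F_+$ by (P1), we conclude that
\begin{equation}\label{stuck}
\mathbf 1\in W(t)\quad\text{and}\quad F_-\perp W(t)\qquad\text{for all }t.
\end{equation}

Now let $t=-\pi/2$. In case (a), every $V_i(t)$ equals $\HH^{\rm odd}\oplus F_+$, and (P1) contradicts \eqref{stuck}. In case (b), $J_{u_i}\mathbf 1=-\mathbf 1$, so every $V_i(t)$ is orthogonal to $\RR\mathbf 1\oplus F_-$. The hyperplane reflection exchanging $\mathbf 1$ with a unit vector of $F_-$ fixes every $V_i(t)$, and thus preserves $W(t)$. This again contradicts \eqref{stuck}.
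\end{proof}

The argument involves only the subspace $W(t)$. Since a unique Karcher mean would be continuous, symmetric and equivariant, it also shows that the subspaces $V_i(t)$ have several Karcher means for some $t$. The uniqueness statement of Proposition \ref{karcher} is thus optimal to the same extent as \eqref{main}.

\section{Application to filtering}

\subsection{Checking the hypothesis}

A filter that averages $N$ low-rank measurements can test the angle conditions without searching for the center of a ball. If $U_i$ is an orthonormal basis of the range of $A_i$, then $\cos\Theta(V_i,V_j)$ is the least singular value of $U_i^TU_j$. For instance, condition (a) of Proposition \ref{chordal} reads
\[
\sigma_{\min}(U_i^TU_j)^2>\frac{N-2}{2N-2}\qquad\text{for all }i<j.
\]
The test takes $O(N^2np^2)$ operations. By Proposition \ref{no}(a), when $q\geq2^{N-2}$ no geometric mean is available on the larger set obtained by allowing equality.

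\subsection{Sensitivity to noise}

The spectral gap also controls the effect of noise on the mean subspace. Let two tuples $(V_i)$ and $(V_i')$ satisfy condition (c) of Proposition \ref{chordal}, with averaged reflections $S,S'$ and chordal means $W,W'$. Then $S\geq\gamma$ on $W$ and $S'\leq-\gamma$ on $W'^\perp$. The $\sin\Theta$ theorem of Davis and Kahan \cite{DK} and the identity $\norm{J_V-J_{V'}}=2\sin\Theta(V,V')$ give
\[
\sin\Theta(W,W')\leq\frac{\norm{S-S'}}{2\gamma}\leq\frac1{\gamma N}\sum_{i=1}^N\sin\Theta(V_i,V_i').
\]
Errors in the ranges are thus amplified by a factor $O(\min(\sqrt N,L))$, which is at most logarithmic in the rank for any length of the filter and any ambient dimension.

\end{document}
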